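\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hB}{\widehat{\mathcal{B}}}

\title{\textbf{A Short Consistency Proof for the\\ Binary Expansion Randomized Ensemble Test}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The binary expansion randomized ensemble test of Lee, Zhang and Kosorok examines the independence of two random vectors by averaging a rank statistic over random projections. We give a short proof of its consistency theorem. The rank statistic is a functional of the empirical distribution, and this functional is weakly continuous at every distribution with continuous margins. That one fact keeps the observed average away from zero under an alternative and sends the permuted average to zero. No Donsker classes, moment calculations or estimates uniform over all directions are needed. The only assumption is that the projections have continuous distributions.
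\end{abstract}

\section{Introduction}

Deciding whether two random quantities are independent, with no model for their joint law, is an old problem in statistics. The available tests include those of \citet{hoeffding48}, \citet{szekely07} and \citet{heller16}. For two real variables, \citet{zhang19} introduced binary expansion testing, which looks for correlation between products of binary digits. \citet{lzk} carried the method over to vectors by averaging over random one-dimensional projections, and obtained the binary expansion randomized ensemble test (BERET). Their main result is Theorem 2.6 of the arXiv version, to which all our references are made. It says that the permutation test has the correct level, and that its power tends to one if some pair of projections is dependent at a depth the test examines.

Their proof, the only one known to us, has three stages. Four lemmas show that the population measure of dependence is continuous in the directions. Two lemmas and a corollary on Donsker classes, followed by a sandwich argument, show that the empirical measure of dependence converges uniformly in the directions. Finally, the permuted statistic is compared, given the two unordered samples, with a statistic computed from independent vectors. This last comparison needs a further argument, because the unordered samples do not have the same joint law in the two situations.

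We replace the three stages by one observation: the univariate statistic is a weakly continuous functional of the distribution. Perturbing a direction and replacing the population by a large sample both change the projected law only slightly in the weak topology, so they can be handled together. The average over $m$ projections of $n$ observations is then bounded below by a product of two factors, one involving only $n$ and the other only $m$, and the ordinary strong law applies to each. The same continuity, at the uniform law on the unit square, controls the permuted statistic.

The ingredients are classical. The continuity is a form of the known fact that weak convergence to a law with continuous margins passes to copulas; see \citet{lindner05}. \citet{rao62} derived Glivenko--Cantelli theorems from weak convergence of empirical laws. To prove a permutation test consistent by showing that the permuted statistic vanishes is a method going back to \citet{hoeffding52}. We use it in the first-moment form of \citet{rindt20}, which is the closest precedent for that step. For two real variables it is standard that a permuted rank statistic has its null distribution; see, for example, \citet{heller16} and \citet{mercado26}. An average over projections need not remain distribution-free, as \citet{srivastava26} shows for a two-sample test, but its mean does, and we need only the mean. Our contribution is to combine these ideas into a short proof of the BERET theorem.

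Section \ref{method} defines the test and states the results. Section \ref{examples} gives examples that settle how the theorem must be read, and Section \ref{conclusion} concludes. The proofs are in the Appendix, where Sections \ref{pf:lemma} and \ref{pf:main} contain the whole proof of the main theorem.

\section{Proposed Approach}\label{method}

\subsection{The Binary Expansion Functional}

Write $u\in(0,1]$ in its nonterminating binary expansion $u=\sum_{k\ge1}A_k(u)2^{-k}$, and put $A_k(0)=0$. For a depth $d$ and $\ba\in\{0,1\}^d$, let
\[
w_{\ba}(u)=\prod_{k:\,a_k=1}\{2A_k(u)-1\}.
\]
This function is $\pm1$-valued and is constant on each interval $((i-1)2^{-d},i2^{-d}]$.

Let $(X,Y)$ have an arbitrary law $R$ on $\mathbb{R}^2$, with marginal distribution functions $F$ and $G$. Put $U=F(X)$ and $V=G(Y)$, and define
\begin{equation}\label{beta}
\beta_d(R)=\frac{1}{(2^d-1)^2}\sum_{\ba\ne\mathbf{0},\,\bb\ne\mathbf{0}}\big[E\{w_{\ba}(U)w_{\bb}(V)\}\big]^2\in[0,1].
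\end{equation}
Let $U_d$ and $V_d$ be the expansions of $U$ and $V$ truncated after $d$ digits, and let $\mathbf{P}_{0,d}$ be the uniform law on the $4^d$ possible values of $(U_d,V_d)$.

\subsection{The Univariate Measure of Dependence}

Formula \eqref{beta} covers both univariate measures of \citet{lzk}. For a law with continuous margins it is their population measure $\mathcal{B}_d$. For the empirical law of $n$ pairs, $U$ and $V$ are ranks divided by $n$, each expectation is a symmetry statistic divided by $n$, and \eqref{beta} is their empirical measure $\mathcal{B}_{n,d}$. The next lemma gives the two properties that we need. Weak convergence is denoted by $\Rightarrow$.

\begin{lemma}\label{lem}
Let $R$ have continuous marginal distribution functions.
\begin{enumerate}[\rm(i)]
\item $\beta_d(R)=0$ exactly when $(U_d,V_d)$ has law $\mathbf{P}_{0,d}$.
\item If $R_k$ are arbitrary laws with $R_k\Rightarrow R$, then $\beta_d(R_k)\to\beta_d(R)$.
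\end{enumerate}
\end{lemma}

Part (i) is due to \citet{zhang19}. Both parts are proved in the Appendix.

\subsection{The Multivariate Test and Its Consistency}

Let $(\bX,\bY)\in\mathbb{R}^p\times\mathbb{R}^q$ have law $P$, and let $S_p$ and $S_q$ be the unit spheres of $\mathbb{R}^p$ and $\mathbb{R}^q$. We assume that
\begin{equation}\label{A}
\bs^T\bX\text{ and }\bt^T\bY\text{ have continuous distribution functions for all }\bs\in S_p,\ \bt\in S_q.
\end{equation}
This is the condition under which their transforms $U^{\bs}$ and $V^{\bt}$ are uniform, as the binary expansion framework requires. It holds whenever $P$ has a density. The proof of \citet{lzk} passes through a result stated for a bounded continuous density.

For any law $Q$ on $\mathbb{R}^{p+q}$, let $Q^{\bs,\bt}$ be its image under $(\mathbf{x},\mathbf{y})\mapsto(\bs^T\mathbf{x},\bt^T\mathbf{y})$. Let $(\bX_i,\bY_i)$, $i\ge1$, be i.i.d.\ with law $P$, and let $P_n$ be the empirical law of the first $n$ pairs. Independently, let $(\bS_j,\bT_j)$, $j\ge1$, be i.i.d.\ with the uniform law $\mu$ on $S_p\times S_q$. The BERET statistics are
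\[
\hB^m_{n,d}=\frac1m\sum_{j=1}^m\beta_d\big(P_n^{\bS_j,\bT_j}\big),
\qquad
\zeta^m_{n,d}=n(2^d-1)^2\,\hB^m_{n,d}.
\]
The permutation test has the following steps.
\begin{enumerate}[\hspace{12pt}\itshape {Step} 1:]
\item Choose positive $\alpha_1,\dots,\alpha_{d_{\max}}$ with sum $\alpha$.
\item Draw independent uniform permutations $\sigma_1,\dots,\sigma_K$ of $\{1,\dots,n\}$, independently of the data and directions. Alternatively, list all $K=n!-1$ nonidentity permutations.
\item For each $d\le d_{\max}$, let $N_d$ count the $k$ for which $\zeta^m_{n,d}$, recomputed from the pairs $(\bX_i,\bY_{\sigma_k(i)})$, is at least its observed value. Put $\widehat p_d=(1+N_d)/(1+K)$.
\item Reject if $\widehat p_d<\alpha_d$ for some $d$.
\end{enumerate}
The number $K$ may be fixed or may vary with $m$ and $n$. For statements about power we require $(K+1)\alpha_d>1$, since otherwise depth $d$ can never reject. In the \emph{ensemble version}, $d_{\max}\ge2$ and $\widehat p_1$ is replaced by the permutation $p$-value of distance correlation, or by any other valid $p$-value. (For $d_{\max}=1$ this replacement would leave no binary expansion statistic in the test.)

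We can now state the consistency theorem of \citet{lzk}. Throughout, $m,n\to\infty$ means $\min(m,n)\to\infty$, with no relation imposed between the two.

\begin{theorem}\label{main}
Assume \eqref{A}. Fix $d\le d_{\max}$ and $0<\delta\le1/2$, and consider
\begin{align*}
H_0&:\ \bX\text{ and }\bY\text{ are independent},\\
H_1&:\ TV\big(\mathbf{P}_{(U_d^{\bs},V_d^{\bt})},\mathbf{P}_{0,d}\big)\ge\delta\ \text{ for some }\bs\in S_p,\ \bt\in S_q,
\end{align*}
where $TV$ is total variation distance and $\mathbf{P}_{(U_d^{\bs},V_d^{\bt})}$ is the law of $(U_d^{\bs},V_d^{\bt})$.
\begin{enumerate}[\rm(i)]
\item Under $H_1$ there is a constant $\kappa=\kappa(P,d)>0$ such that, almost surely, $\hB^m_{n,d}\ge\kappa$ for all sufficiently large $m$ and $n$. In particular, $\zeta^m_{n,d}\to\infty$ almost surely as $m,n\to\infty$.
\item For both the permutation test and its ensemble version, the probability of rejection is at most $\alpha$ under $H_0$, for all $m$ and $n$, and tends to $1$ under $H_1$ as $m,n\to\infty$.
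\end{enumerate}
\end{theorem}

Independence is the null hypothesis for which \citet{lzk} define the test, and it is the one assumed in their proof. The display in their theorem gives a weaker condition. Section \ref{ex:null} shows that the level bound is false under that condition.

The original proof goes through the convergence of $\hB^m_{n,d}$. Ours does not, but this convergence is an easy by-product. With $\mathcal{B}_d(\bX,\bY)=\int\beta_d(P^{\bs,\bt})\,d\mu$, the next result contains the nontrivial parts of their Theorems 2.4 and 2.5.

\begin{corollary}\label{cor}
Assume \eqref{A}.
\begin{enumerate}[\rm(i)]
\item $\mathcal{B}_d(\bX,\bY)$ vanishes exactly when $U^{\bs}_d$ and $V^{\bt}_d$ are independent for every $(\bs,\bt)$.
\item Both $\int\beta_d(P_n^{\bs,\bt})\,d\mu$ and $\hB^m_{n,d}$ tend almost surely to $\mathcal{B}_d(\bX,\bY)$ as $m,n\to\infty$.
\end{enumerate}
\end{corollary}

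We have used empirical marginal distribution functions, as does the proof of their Theorem 2.5. \citet{lzk} also describe known margins and a preliminary standardization of the coordinates. The argument covers both variants.

\begin{proposition}\label{variants}
\leavevmode
\begin{enumerate}[\rm(i)]
\item Theorem \ref{main} and Corollary \ref{cor} remain true if the projected observations are transformed by their true distribution functions.
\item Suppose that $P$ has a density and that each coordinate of the sample is first replaced by its normal scores $\Phi^{-1}\{\mathrm{rank}/(n+1)\}$. Then Theorem \ref{main} holds with $H_1$ imposed on the law $\widetilde P$ that has standard normal margins and the copula of $P$.
\end{enumerate}
\end{proposition}

\section{Examples}\label{examples}

The wording in \citet{lzk} allows two stronger readings of the theorem. The following examples, which play no part in the proof, show that both fail even for bounded continuous densities.

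\subsection{The Null Hypothesis}\label{ex:null}

Suppose we assume only that $\mathbf{P}_{(U_d^{\bs},V_d^{\bt})}=\mathbf{P}_{0,d}$ for all $\bs$ and $\bt$. Take $p=q=1$, so that the directions are just signs. Give $(X,Y)$ standard normal margins and the copula density
\[
1+\sin(2^{d+1}\pi u)\sin(2^{d+1}\pi v).
\]
The dyadic cells have equal probabilities at depth $d$ but not at depth $d+1$. So the weaker condition holds, and yet by Theorem \ref{main} the rejection probability tends to $1$ if $d_{\max}>d$.

Requiring $d=d_{\max}$ does not help. Take $d=d_{\max}=1$, $n=4$ and $\alpha=0.35$, and use all permutations. Each coordinate splits the four observations into a lower pair and an upper pair. The $p$-value is $1/3$ if the two splits agree as unordered partitions, and is $1$ otherwise. Let $X=\eta e^{W}$ and $Y=\eta'e^{W'}$, where $(W,W')$ is standard bivariate normal with correlation $\rho$, and $\eta,\eta'$ are fair signs independent of it and of each other. The first binary digits are determined by $\eta$ and $\eta'$, so the weaker condition holds. When $\rho=1$, label the observations by decreasing $|X|=|Y|$. The two splits are then independent, and each equals $12|34$, $13|24$, $14|23$ with probabilities $1/2$, $1/4$, $1/4$. They agree with probability $3/8>\alpha$. By continuity, the level is also exceeded for $\rho<1$ close to $1$.

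\subsection{Uniformity over Alternatives}

The sentence introducing their theorem calls the test uniformly consistent, while the theorem and its proof concern a fixed alternative. Uniformity over all of $H_1$ is false. Let $Z,W,W'$ be independent standard normal variables, and put
\[
\bX=(Z+\epsilon W,\ Z-\epsilon W)^T,\qquad Y=W+W'.
\]
The direction $\bs=(1,-1)^T/\sqrt2$ shows that $H_1$ holds with a single $\delta$ for all $\epsilon>0$. Now fix $m$ and $n$, and let $\epsilon\to0$. With probability tending to $1$, each of the $m$ projected samples has the same ranks as at $\epsilon=0$, where $\bX$ and $Y$ are independent. The proof of the level bound does not use \eqref{A}, so the limiting power of the permutation test is at most $\alpha$. The same is true of the ensemble version applied to normal scores, because these scores also agree with those at $\epsilon=0$ with probability tending to $1$.

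\section{Conclusion}\label{conclusion}

The consistency of BERET follows from the weak continuity of one functional. The binary digits enter only through Lemma \ref{lem}. The rest of the argument applies to any bounded nonnegative functional that depends on a sample only through its ranks, is weakly continuous at laws with continuous margins, and vanishes at the uniform law on the square. Averaging such a functional over random projections gives a permutation test that is consistent whenever the functional is positive for one pair of projections.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

Besides Slutsky's lemma and the continuous mapping theorem, we use three textbook facts about laws on Euclidean space; see \citet[Chapter 2]{vdv98} and \citet[Chapter 11]{dudley02}. First, weak convergence is metrizable. Second, if distribution functions converge weakly to a continuous one, they converge uniformly (P\'olya's theorem). Third, the empirical law of an i.i.d.\ sample converges weakly to the population law almost surely; this is the strong law applied to the countably many orthants with rational corners.

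\subsection{Proof of Lemma \ref{lem}}\label{pf:lemma}

Since $F$ and $G$ are continuous, $U$ and $V$ are each uniform on $[0,1]$.

\begin{enumerate}[\rm(i)]
\item Let $D\in\{\pm1\}^{2d}$ list the signs $2A_k(U)-1$ and $2A_k(V)-1$ for $k\le d$. For each $e\in\{\pm1\}^{2d}$,
\[
\Pr(D=e)=4^{-d}\,E\prod_{k=1}^{2d}(1+e_kD_k).
\]
The nonconstant terms of the expanded product are $\pm w_{\ba}(U)w_{\bb}(V)$. Those with $\ba=\mathbf{0}$ or $\bb=\mathbf{0}$ have mean zero because the margins are uniform. If $\beta_d(R)=0$, so do the others, and $D$ is uniform. Conversely, if $D$ is uniform, every nonempty product of its entries has mean zero.

\item Let $(X_k,Y_k)$ have law $R_k$, with margins $F_k$ and $G_k$. Continuity of $F$ and $G$ gives $(F(X_k),G(Y_k))\Rightarrow(U,V)$. By P\'olya's theorem, $F_k\to F$ and $G_k\to G$ uniformly, so also
\[
(F_k(X_k),G_k(Y_k))\Rightarrow(U,V).
\]
The bounded function $w_{\ba}(u)w_{\bb}(v)$ is continuous outside finitely many horizontal and vertical lines, which $(U,V)$ avoids almost surely. Hence every expectation in \eqref{beta} converges.\qed
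\end{enumerate}

\subsection{Proof of Theorem \ref{main}}\label{pf:main}

If $Q_k\Rightarrow P$ and $(\bs_k,\bt_k)\to(\bs,\bt)$, then $Q_k^{\bs_k,\bt_k}\Rightarrow P^{\bs,\bt}$ by Slutsky's lemma. Thus, by \eqref{A} and Lemma \ref{lem}(ii),
\begin{equation}\label{cont}
(Q,\bs,\bt)\mapsto\beta_d(Q^{\bs,\bt})\ \text{ is jointly continuous at every point with }Q=P.
\end{equation}
Write $\hB$ for $\hB^m_{n,d}$, and $\hB^\sigma$ for its value on the pairs $(\bX_i,\bY_{\sigma(i)})$.

\begin{enumerate}[\rm(i)]
\item Under $H_1$, Lemma \ref{lem}(i) gives a pair $(\bs_0,\bt_0)$ with $c=\beta_d(P^{\bs_0,\bt_0})>0$. By \eqref{cont}, there are open neighborhoods $\mathcal{N}$ of $P$ and $O$ of $(\bs_0,\bt_0)$ such that $\beta_d(Q^{\bs,\bt})>c/2$ on $\mathcal{N}\times O$. Since $\beta_d\ge0$,
\[
\hB\ \ge\ \frac c2\cdot I(P_n\in\mathcal{N})\cdot\frac1m\sum_{j=1}^mI\{(\bS_j,\bT_j)\in O\}.
\]
Almost surely, $I(P_n\in\mathcal{N})=1$ for all large $n$, and the average tends to $\mu(O)>0$ as $m\to\infty$. Take $\kappa=c\mu(O)/4$.

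\item \emph{Power.} Discarding digits cannot increase total variation distance, so $H_1$ at depth $d$ implies $H_1$ at depth $d_{\max}$. We may therefore take $d=d_{\max}$, a depth used by both versions of the test.

Let $\sigma$ be a uniform permutation independent of the data and directions. By \eqref{A}, the projected samples almost surely have no ties. Given the data and directions, for each $j$ the ranks of $(\bS_j^T\bX_i)_i$ and $(\bT_j^T\bY_{\sigma(i)})_i$ are matched uniformly at random. The same is true of $n$ independent points from the uniform law $\Lambda$ on $[0,1]^2$, whose empirical law we call $\Lambda_n$. The value of $\beta_d$ depends only on this matching. Averaging over $j$, and using Lemma \ref{lem} and bounded convergence, we get
\begin{equation}\label{perm}
E\hB^\sigma=E\beta_d(\Lambda_n)\longrightarrow\beta_d(\Lambda)=0 .
\end{equation}
Markov's inequality and part (i) now give
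\[
\Pr(\hB^\sigma\ge\hB)\le\Pr(\hB<\kappa)+\kappa^{-1}E\hB^\sigma\longrightarrow0 .
\]
If $\widehat p_d\ge\alpha_d$, then $N_d\ge1$, and hence $2N_d\ge1+N_d\ge\alpha_d(K+1)$. For either choice of permutations, $EN_d\le(K+1)\Pr(\hB^\sigma\ge\hB)$. Therefore
\[
\Pr(\widehat p_d\ge\alpha_d)\le\frac{2}{\alpha_d}\Pr(\hB^\sigma\ge\hB)\longrightarrow0 .
\]

\emph{Level.} This is the usual argument, valid for any statistic; compare \citet{hemerik18}. Under $H_0$, condition on the $\bX_i$, the directions and the unordered collection of the $\bY_i$. The order of the $\bY_i$ is then uniformly random. The values $\hB,\hB^{\sigma_1},\dots,\hB^{\sigma_K}$ are i.i.d.\ when the permutations are random, and run through all $n!$ orders when they are enumerated. In both cases $\hB$ is a uniform draw from the unordered list of these $K+1$ values. Call an entry extreme if at most $r=\alpha_d(K+1)$ entries are greater than or equal to it. Looking at the smallest extreme entry shows that at most $r$ entries are extreme. Hence $\Pr(\widehat p_d\le\alpha_d)\le\alpha_d$ for each $d$, and summing over $d$ gives the bound $\alpha$.\qed
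\end{enumerate}

\subsection{Proof of Corollary \ref{cor}}

\begin{enumerate}[\rm(i)]
\item The integrand $\beta_d(P^{\bs,\bt})$ is nonnegative, and it is continuous by \eqref{cont}. As $\mu$ has full support, the integral vanishes exactly when the integrand vanishes everywhere. Apply Lemma \ref{lem}(i).

\item On the event $P_n\Rightarrow P$ we have $\sup_{\bs,\bt}|\beta_d(P_n^{\bs,\bt})-\beta_d(P^{\bs,\bt})|\to0$. Otherwise, by compactness, the difference would stay away from zero along a subsequence of points $(\bs_n,\bt_n)$ converging to some $(\bs,\bt)$, whereas by \eqref{cont} both terms tend to $\beta_d(P^{\bs,\bt})$. We may therefore replace $P_n$ by $P$ in both quantities, with an error that vanishes uniformly in $m$. The strong law for $m^{-1}\sum_j\beta_d(P^{\bS_j,\bT_j})$ finishes the proof.\qed
\end{enumerate}

\subsection{Proof of Proposition \ref{variants}}

\begin{enumerate}[\rm(i)]
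\item In computing $\beta_d(Q^{\bs,\bt})$, transform by the margins of $P^{\bs,\bt}$ in place of those of $Q^{\bs,\bt}$. The proof of Lemma \ref{lem}(ii) needs only that the transforming functions $F_k$ and $G_k$ converge uniformly to $F$ and $G$. P\'olya's theorem gives this for the margins of $P^{\bs_k,\bt_k}$, so \eqref{cont} still holds.

Only \eqref{perm} has to be replaced. Fix the directions and $\ba,\bb\ne\mathbf{0}$, and put $x_i=w_{\ba}(U_i^{\bs})$ and $y_i=w_{\bb}(V_i^{\bt})$. The pairs $(x_i,y_i)$ are i.i.d., and each entry is a fair sign. For $i\ne l$, the event $i\notin\{\sigma(i),\sigma(l)\}$ has probability $1-2/n$. Given any such $\sigma$, the product $x_ix_ly_{\sigma(i)}y_{\sigma(l)}$ has mean zero, because $x_i$ is independent of the other factors. Thus $E(n^{-1}\sum_ix_iy_{\sigma(i)})^2\le3/n$, and so $E\hB^\sigma\le3/n$.

\item Having a density, $P$ is absolutely continuous with respect to the product of its one-dimensional margins. Hence $\widetilde P$ is absolutely continuous with respect to the standard normal law, and it satisfies \eqref{A}. The argument of Lemma \ref{lem}(ii) in $p+q$ coordinates, followed by the continuous map $\Phi^{-1}$, shows that the empirical law of the normal scores converges weakly to $\widetilde P$ almost surely. The standardized $\bX_i$ are distinct, as are the standardized $\bY_i$, so their projections on independent uniform directions almost surely have no ties. These are the only two properties of the sample used for divergence and power in Section \ref{pf:main}. The level argument is unchanged, because standardizing commutes with permuting the $\bY_i$.\qed
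\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Dudley(2002)]{dudley02}
Dudley, R.~M. (2002). \emph{Real Analysis and Probability}. Cambridge University Press.

\bibitem[Heller et~al.(2016)]{heller16}
Heller, R., Y.~Heller, S.~Kaufman, B.~Brill, and M.~Gorfine (2016). Consistent distribution-free $K$-sample and independence tests for univariate random variables. \emph{Journal of Machine Learning Research} 17(29), 1--54.

\bibitem[Hemerik and Goeman(2018)]{hemerik18}
Hemerik, J. and J.~Goeman (2018). Exact testing with random permutations. \emph{TEST} 27, 811--825.

\bibitem[Hoeffding(1948)]{hoeffding48}
Hoeffding, W. (1948). A non-parametric test of independence. \emph{Annals of Mathematical Statistics} 19, 546--557.

\bibitem[Hoeffding(1952)]{hoeffding52}
Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Annals of Mathematical Statistics} 23, 169--192.

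\bibitem[Lee et~al.(2019)]{lzk}
Lee, D., K.~Zhang, and M.~R. Kosorok (2019). The binary expansion randomized ensemble test. arXiv:1912.03662. Journal version: \emph{Statistica Sinica} 33 (2023), 2381--2403.

\bibitem[Lindner and Szimayer(2005)]{lindner05}
Lindner, A. and A.~Szimayer (2005). A limit theorem for copulas. Discussion paper, Collaborative Research Center 386, Ludwig-Maximilians-Universit\"at M\"unchen.

\bibitem[Mercado Londo\~no and Galarza(2026)]{mercado26}
Mercado Londo\~no, S.~L. and C.~E. Galarza (2026). A rank-based diagonal-off-diagonal test of independence for continuous random variables. arXiv:2612.19005.

\bibitem[Ranga Rao(1962)]{rao62}
Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Annals of Mathematical Statistics} 33, 659--680.

\bibitem[Rindt et~al.(2020)]{rindt20}
Rindt, D., D.~Sejdinovic, and D.~Steinsaltz (2020). Consistency of permutation tests for HSIC and dHSIC. arXiv:2005.06573.

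\bibitem[Srivastava(2026)]{srivastava26}
Srivastava, R. (2026). P-RAPTT: A correction to RAPTT via permutation calibration. arXiv:2612.30460.

\bibitem[Sz\'ekely et~al.(2007)]{szekely07}
Sz\'ekely, G.~J., M.~L. Rizzo, and N.~K. Bakirov (2007). Measuring and testing dependence by correlation of distances. \emph{Annals of Statistics} 35, 2769--2794.

\bibitem[van~der Vaart(1998)]{vdv98}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Zhang(2019)]{zhang19}
Zhang, K. (2019). BET on independence. \emph{Journal of the American Statistical Association} 114, 1620--1637.

\end{thebibliography}

\end{document}
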